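\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\up}{\uparrow}
\newcommand{\down}{\downarrow}

\title{On the Limits of Compression for Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsification, low-rank approximation, error feedback and local steps all aim to make data-parallel training fast while sending few bits. We determine, up to absolute constants, how far any such technique can go on smooth nonconvex problems in high dimension. Let $T=L\Delta/\eps^2$ and $B=\sigma^2/\eps^2$, where $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $\eps$ the target gradient norm. SGD on one machine needs $\cO(TB)$ sequential gradient evaluations. We prove that a distributed method in $\R^d$ that is $S$ times faster, for $S$ above an absolute constant, must upload $\Omega(SdT)$ bits and broadcast $\Omega(dT)$ bits. Minibatch SGD with an unbiased quantizer using $\cO(1)$ bits per coordinate attains both bounds for every feasible $S$. The lower bound holds for all randomized interactive algorithms and all encodings. It holds even if the workers share one data distribution, the noise is additive and Gaussian, and the objective satisfies the Polyak--\L{}ojasiewicz inequality. Earlier bounds of this form cover zero-respecting algorithms with a prescribed compressor, and do not apply to Top-$k$. As a consequence, we obtain the optimal running time for given uplink and downlink bandwidths, and show that biased compression cannot improve it.
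\end{abstract}

\section{Introduction}

Large models are trained on many workers because one worker would take too long. The workers must then communicate, and gradient compression is meant to reduce this cost without giving back the time saved. We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is smooth and possibly nonconvex, and each of $n$ workers can draw independent stochastic gradients of $f$. The goal is a point with $\norm{\nabla f(x)}\le\eps$. Our lower bounds concern identically distributed data, so they also hold for any heterogeneous setting that contains this case.

\subsection{Data-parallel optimization}

Two quantities govern \eqref{eq:problem}:
\begin{equation}\label{eq:TB}
T=\frac{L\Delta}{\eps^2},\qquad B=\frac{\sigma^2}{\eps^2}.
\end{equation}
SGD succeeds after $\cO(T)$ steps with batches of size $B$ \cite{GL}. One worker therefore needs time $\cO(TB)$. With $n\le B$ workers sharing each batch, the time drops to $\cO(TB/n)$, which is called linear speedup.

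Beznosikov, Horv\'ath, Richt\'arik and Safaryan \cite{BHRS} asked whether, and by how much, biased compressors such as Top-$k$ are better than unbiased ones. They showed that Top-$k$ preserves more of a typical gradient than Rand-$k$, and that error feedback makes it usable with many workers. Behind this comparison lies a question that does not mention any compressor:
\begin{center}
\emph{How many bits must be communicated to speed up SGD by a given factor?}
\end{center}

\subsection{Contributions}

\begin{itemize}
\item[(a)] We answer this question for all algorithms (Theorem~\ref{thm:main}). Suppose that a method runs for $K$ rounds, with one stochastic gradient per worker per round, and has uplink cost $U$ and downlink cost $D$ in bits. Either $K=\Omega(TB)$, so that it is no faster than one worker, or
\[
K=\Omega\Big(T+\frac{TB}{n}\Big),\qquad KU=\Omega(dT^2B),\qquad D=\Omega(dT).
\]
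One method attains all three bounds along the whole trade-off curve.

\item[(b)] We deduce the optimal running time when each link carries $d/\delta_\up$ bits up and $d/\delta_\down$ bits down per round (Corollary~\ref{cor:bandwidth} and Table~\ref{tab:main}). It is attained with unbiased compressors and without error feedback.

\item[(c)] We prove the same trade-off under the Polyak--\L{}ojasiewicz (P\L) inequality, with $T$ replaced by the condition number (Corollary~\ref{cor:PL}).

\item[(d)] The main new tool is a hard function built on a chain of hidden directions (Section~\ref{sec:hard}). Each direction must be learned to \emph{constant Euclidean accuracy} before the next one affects the oracle. Optimization thus becomes a sequence of $\Theta(T)$ distributed estimation problems, each of dimension $\Theta(d)$.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lc}
\hline
Compressed direction & Optimal number of rounds, up to absolute constants\\
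\hline
None & $T\,(1+B/n)$\\
Uplink & $T\min\{B,\ 1+B/n+\sqrt{\delta_\up B/n}\}$\\
Downlink & $T\min\{B,\ \delta_\down+B/n\}$\\
Both & $T\min\{B,\ \delta_\down+B/n+\sqrt{\delta_\up B/n}\}$\\
\hline
\end{tabular}
\caption{Minimax complexity over all algorithms and all compressors. The ratios $\delta_\up,\delta_\down\ge1$ are measured relative to one bit per coordinate per round.}
\label{tab:main}
\end{table}

\subsection{Related work}Quantization \cite{QSGD} and error feedback \cite{Seide,SCJ,BHRS,EF21} now have a detailed convergence theory, including acceleration \cite{ADEF} and tight analyses of particular methods \cite{Tight}. The lower bounds of \cite{Huang,He} let an adversary choose the compressor and restrict the algorithm to a span-type class. They show that some compressor is slow, and leave open whether a well-chosen one is fast.

The closest work is that of Tyurin, Pozzi, Ilin and Richt\'arik \cite{Shadow} and Tyurin \cite{Tyurin25,Tyurin26}. It treats the homogeneous nonconvex setting, and the expressions in Table~\ref{tab:main} appear, up to logarithms, in \cite{Shadow,Tyurin25}. The lower bounds there are for zero-respecting algorithms that send randomly selected coordinates. On those instances, a worker allowed to choose what it sends can transmit the few coordinates that carry the progress. We show that the same expressions hold without either restriction and without logarithmic losses. The dichotomy between one-machine SGD and minibatch SGD first appeared, for communication rounds in convex optimization, in \cite{WBSS}.

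Unrestricted bit lower bounds go back to \cite{TL}; see also \cite{AK}. Those results concern workers holding different convex functions. Bounds for distributed mean estimation \cite{ZDJW,BGMNW,BHO} account for one estimation problem, as does the reduction for quadratic objectives in \cite{Kim}. They do not give the factor $T$. The bounds of \cite{ACMT} constrain each stochastic gradient separately, which excludes local accumulation and error feedback.

We borrow several ideas. Randomly rotated chains for nonconvex problems are due to Carmon, Duchi, Hinder and Sidford \cite{CDHS}. Arjevani et al.\ \cite{ACDFSW} used them to prove the $\Omega(TB)$ sample bound. Our bound on the Fisher information of a transcript adapts the argument of Barnes, Han and \"Ozg\"ur \cite{BHO} to adaptive queries. The passage from Fisher information to mutual information by a log-Sobolev inequality is as in \cite{ALPC}. Our upper bound is a standard analysis in the style of \cite{QSGD,Shadow}, included to show tightness in the same model.

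\subsection{Basic notation and definitions}

The norm $\norm{\cdot}$ is Euclidean, and $\log$ is the natural logarithm. An \emph{instance} consists of a function $f:\R^d\to\R$ with $L$-Lipschitz gradient and $f(0)-f^\star\le\Delta$, where $f^\star=\inf f$, together with an oracle. At a query $x$, the oracle draws a fresh independent sample and returns $g$ with
\[
\E g=\nabla f(x),\qquad \E\norm{g-\nabla f(x)}^2\le\sigma^2.
\]
The \emph{Gaussian oracle of variance $\sigma^2$} returns $\nabla f(x)+\xi$ with $\xi\sim N(0,\frac{\sigma^2}{d}I)$. We call $f$ \emph{$\mu$-P\L} if $\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^\star)$ for all $x$. Constants in $\cO$, $\Omega$ and $\Theta$ are absolute.

\section{Compressed Protocols}

\subsection{One class for all methods}

\begin{definition}\label{def:protocol}
A \emph{protocol} involves a server and $n$ workers who share a random seed. It has $K$ rounds, each with two phases.
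\begin{enumerate}
\item Every worker queries the oracle at one point of its choice.
\item The server conducts any finite number of \emph{exchanges}. In an exchange it selects a worker, sends it a nonempty binary string, and receives a nonempty binary string in reply.
\end{enumerate}
A worker's actions are arbitrary measurable functions of the seed, its own oracle answers, and the strings it has received in each round so far. The server's actions are arbitrary measurable functions of the seed and the replies. At the end, one party outputs $\hat x$.

The protocol has \emph{uplink cost} $U$ if the replies always have total length at most $U$. It has \emph{downlink cost} $D$ if always $\sum_{\tau=1}^K\max_i D_{i,\tau}\le D$, where $D_{i,\tau}$ is the number of bits sent to worker $i$ in round $\tau$. It is \emph{successful} if $\Prob(\norm{\nabla f(\hat x)}\le\eps)\ge2/3$ on every instance.
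\end{definition}

A broadcast is thus charged once, and the server may send different messages to different workers at no extra charge. Memory and computation are unlimited. Private randomness can be taken from the seed.

\subsection{Examples}

\begin{itemize}
\item[(a)] Top-$k$, Rand-$k$, rounding, dithering, sketches and low-rank compressors are covered once their output is written in bits. So are compressors that are learned during training.
\item[(b)] Error feedback, momentum, adaptive stepsizes and local steps are local computations, and cost nothing.
\item[(c)] Decentralized and all-reduce methods with a fixed schedule are covered by routing each message through the server.
\end{itemize}

\section{Minibatch SGD with Unbiased Compression}\label{sec:upper}

For $y\in\R^k$, let the \emph{exponent} of $y$ be the smallest integer $j\ge0$ with $\norm y\le2^j\eps$. Define $Q(y)$ by rounding each coordinate of $y$, randomly and without bias, to one of the two nearest multiples of $2^j\eps/\sqrt k$.

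\begin{lemma}\label{lem:Q}
We have $\E Q(y)=y$ and $\E\norm{Q(y)}^2\le2\norm y^2+\eps^2$. Given the exponent, $Q(y)$ can be written with $4k$ bits.
\end{lemma}
\begin{proof}
The total rounding variance is at most $4^{j-1}\eps^2\le\max\{\norm y^2,\eps^2\}$. In units of the grid, the rounded coordinates are integers whose absolute values sum to at most $2k$. An integer $p$ takes $|p|+2$ bits in signed unary notation.
\end{proof}

\begin{center}
\fbox{\parbox{0.94\linewidth}{
\textbf{Algorithm 1.} Minibatch SGD with bidirectional unbiased compression.

\smallskip
\textbf{Parameters:} $n'\le n$ active workers, local batch size $m$, sparsity $k\le d$.

Set $x^0=0$, $\eta=1/(50L)$ and $N=\lceil500T\rceil$. For $t=0,\dots,N-1$:
\begin{enumerate}
\item Each active worker averages $m$ stochastic gradients at $x^t$. It keeps $k$ uniformly random coordinates, drawn independently from the seed, and multiplies them by $d/k$. It applies $Q$ to this vector in $\R^k$ and sends the result.
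\item The server averages the decoded vectors into $h^t\in\R^d$ and broadcasts $Q(h^t)$.
\item Each active worker sets $x^{t+1}=x^t-\eta Q(h^t)$.
\end{enumerate}
\textbf{Output:} a uniformly random iterate among $x^0,\dots,x^{N-1}$.}}
\end{center}

\subsection{Complexity theory}

\begin{theorem}\label{thm:upper}
Let $T,B\ge1$, $m\le2B$ and $n'mk\ge dB$. Then $\E\norm{\nabla f(\hat x)}^2\le\eps^2/5$ for Algorithm~1. With probability at least $9/10$, no exponent exceeds $J=\lceil\log_4(70Nn^2)\rceil$.
\end{theorem}

We abort if an exponent exceeds $J$. By Markov's inequality, the resulting protocol succeeds with probability at least $0.7$. Per step it sends $\cO(k+\log J)$ bits from each active worker and broadcasts $\cO(d+\log J)$ bits.

\section{A Chain That Cannot Be Followed Approximately}\label{sec:hard}

\subsection{Failure of the usual construction}

The functions of \cite{CDHS,ACDFSW} hide orthonormal vectors $v_1,\dots,v_M$, with $M=\Theta(T)$. They reveal $v_{t+1}$ once $\lin{x,v_t}$ exceeds a constant. Queries can have norm of order $\sqrt M$, so an estimate of $v_t$ with correlation of order $1/\sqrt M$ is enough to advance. Such an estimate can be described with about $d/M$ bits, and the factor $T$ is lost.

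We instead start from a function with a shallow local minimum at each partial sum $c_t=v_1+\dots+v_t$, where $c_0=0$. We then remove the unwanted stationary points by a perturbation that is switched on only where the original gradient is small. A poor estimate of $c_t$ has a large gradient, and so does not see the perturbation.

\subsection{The construction}

Let $\lambda=1/100$ and $a=1/1200$. Let $\mathrm{clip}$ be the projection of $\R$ onto $[0,1]$. Fix a random variable $\omega$ with a smooth density supported in $[a,3a]$, and set
\[
r(s)=\E\,\mathrm{clip}(2(s-\omega)),\qquad R(s)=\int_0^s r.
\]
The function $r$ is smooth and $0\le r'\le2$. It equals $0$ on $(-\infty,a]$ and $1$ on $[3/4,\infty)$. Moreover, $|r(s)-\mathrm{clip}(2s)|\le6a=\lambda/2$. The quantity $s-\mathrm{clip}(2s)$ has absolute value $\mathrm{dist}(s,\{0,1\})$ and is nonpositive for $s\le1$. Hence
\begin{equation}\label{eq:r}
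\mathrm{dist}(s,\{0,1\})\le|s-r(s)|+\tfrac\lambda2\quad(s\in\R),
\qquad s-r(s)\le\tfrac\lambda2\quad(s\le1).
\end{equation}
Fix also a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$.

Let $M$ be a positive multiple of $4$ and let $\rho=7\sqrt M$. Given orthonormal $v_1,\dots,v_M\in\R^d$, write $z_j=\lin{x,v_j}$. For $0\le t\le M$ and $1\le j\le t$, define
\[
u_t(x)=x-\sum_{l\le t}r(z_l)v_l,\qquad
q_{t,j}(x)=\norm{u_t(x)}^2+\sum_{l<j}(z_l-1)^2+z_j^2,
\]
\begin{equation}\label{eq:F}
\boxed{F_t(x)=\frac12\norm x^2-\chi\Big(\frac{\norm x}{\rho}\Big)\sum_{j\le t}R(z_j)-\lambda\sum_{j\le t}\chi\big(16\,q_{t,j}(x)\big)\,z_j .}
\end{equation}
The hard function is $F=F_M$. Its truncation $F_t$ involves only $v_1,\dots,v_t$.

Let $\cB_t$ be the closed ball of radius $2/5$ around $c_t$. We call a point $x$ \emph{$t$-blind} if $\norm x>2\rho$, or if $z_j<a$ for all $j>t$.

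\begin{lemma}[Properties of the chain]\label{lem:F}
There is an absolute constant $C_0\ge1$ for which the following hold.
\begin{itemize}
\item[(i)] $\nabla F$ is $C_0$-Lipschitz, $F(0)-F^\star\le M$, and $F-F^\star\le C_0M\norm{\nabla F}^2$ everywhere.
\item[(ii)] If $x$ is $M/4$-blind, then $\norm{\nabla F(x)}\ge1/200$ and $F(x)-F^\star\ge M/10$.
\item[(iii)] If $x$ is $t$-blind and $x\notin\cB_t$, then $\nabla F(x)=\nabla F_t(x)$.
\item[(iv)] $\norm{\nabla F_t(x)-\nabla F_{t-1}(x)}\le C_0$ for all $x$ and all $t\ge1$.
\item[(v)] Fix $v_1,\dots,v_{t-1}$, and let $v_t$ vary on the unit sphere of their orthogonal complement. The derivative of $\nabla F_t(x)$ with respect to $v_t$ in a tangent direction $e$ is
\[
\alpha(x)\,e+\lin{x,e}\,\nabla\alpha(x).
\]
Here the scalar function $\alpha$ does not depend on $e$. It vanishes for $\norm x>2\rho$ and satisfies $|\alpha|\le C_0$ and $\norm{\nabla\alpha}\le C_0$.
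\end{itemize}
\end{lemma}

By (iii), discovering $v_{t+1}$ requires a query in $\cB_t$. By (iv) and (v), any single noisy gradient reveals about as much about $v_t$ as one noisy copy of $v_t$ does.

\section{Distributed Lower Bound}\label{sec:lower}

\subsection{One direction at a time}

Let $(v_1,\dots,v_M)$ be a uniformly random orthonormal frame. We use the Gaussian oracle of variance $\Sigma\ge1$ and assume
\begin{equation}\label{eq:dimM}
K\le M\Sigma,\qquad d\ge C_1\big(\Sigma+Mn+M\log(M\Sigma)\big),
\end{equation}
where $C_1$ is a sufficiently large absolute constant. Fix the seed, so that the protocol is deterministic.

We define an \emph{ideal run}, which uses the same noise as the real one and maintains a level $\ell_\tau$, with $\ell_0=0$. In round $\tau$, the workers first choose their queries. If $\ell_{\tau-1}<M$ and some query lies in $\cB_{\ell_{\tau-1}}$, we set $\ell_\tau=\ell_{\tau-1}+1$. Otherwise we set $\ell_\tau=\ell_{\tau-1}$. All queries of the round are then answered using $F_{\ell_\tau}$ in place of $F$.

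\begin{lemma}\label{lem:couple}
With probability at least $19/20$, the real and ideal runs coincide and their output is $\ell_K$-blind.
\end{lemma}

For $t\ge1$, let $\tau_t$ be the first round of the ideal run with level $t$, or $\infty$ if there is none. \emph{Stage $t$} consists of rounds $\tau_t,\dots,\tau_{t+1}-1$. We call it \emph{$m$-short} if $\tau_{t+1}<\infty$ and $\tau_{t+1}-\tau_t\le m$. The next lemma says that short stages are expensive.

\begin{lemma}[Cost of a stage]\label{lem:stage}
Let $\gamma=10^{-4}/C_0^2$, and let $m$ be an integer with $1\le m\le\gamma\Sigma$. The following hold for every $1\le t<M$.
\begin{itemize}
\item[(a)] If $nm\le\gamma\Sigma$, then stage $t$ is $m$-short with probability at most $1/10$.
\item[(b)] The probability that stage $t$ is $m$-short and has uplink cost at most $\gamma d\Sigma/m$ is at most $1/10$.
\item[(c)] The probability that stage $t$ is $m$-short and has downlink cost at most $d/200$ is at most $1/10$.
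\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:normalized}
Let $\gamma'=\gamma/256$. Assume \eqref{eq:dimM} and $K\le\gamma'M\Sigma$. Suppose that at least one of
\begin{equation}\label{eq:four}
K\le\gamma'M,\qquad nK\le\gamma'M\Sigma,\qquad KU\le\gamma'dM^2\Sigma,\qquad D\le\gamma'dM
\end{equation}
holds. Then for every randomized protocol with these costs there is a frame on which its output is $M/4$-blind with probability at least $3/4$.
\end{proposition}
\begin{proof}
Fix the seed and put $P=M/4$. We show that $\Prob(\ell_K>P)\le1/5$. This is immediate if $K\le P$, which covers the first case of \eqref{eq:four}.

Otherwise let $m=\lfloor4K/P\rfloor$, so that $1\le m\le\gamma\Sigma$. If $\ell_K>P$, then stages $1,\dots,P$ are all completed. At most $P/4$ of them are not $m$-short. At most $P/4$ have uplink cost above $4U/P$, and at most $P/4$ have downlink cost above $4D/P$.

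The last three cases of \eqref{eq:four} give, respectively,
\[
nm\le\gamma\Sigma,\qquad 4U/P\le\gamma d\Sigma/m,\qquad 4D/P\le d/200.
\]
In each case, $\ell_K>P$ forces the corresponding event of Lemma~\ref{lem:stage} to occur in at least $P/2$ of the first $P$ stages. The expected number of such stages is at most $P/10$. Markov's inequality gives $\Prob(\ell_K>P)\le1/5$.

By Lemma~\ref{lem:couple}, the real output is $P$-blind with probability at least $1-\frac15-\frac1{20}=\frac34$. Average over the seed, and then choose a frame for which the probability is at least this average.
\end{proof}

\subsection{Complexity theory}

\begin{theorem}[Time against communication]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $T,B\ge C$ be as in \eqref{eq:TB}, and let
\begin{equation}\label{eq:dim}
d\ge C\big(B+nT+T\log(TB)\big).
\end{equation}
\begin{itemize}
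\item[(i)] Every successful protocol with $K\le cTB$ rounds satisfies
\[
\boxed{K\ge c\,T\Big(1+\frac Bn\Big),\qquad U\ge c\,\frac{dT^2B}{K},\qquad D\ge c\,dT.}
\]
This holds even if success is required only for Gaussian oracles.
\item[(ii)] For every integer $K$ with $CT(1+B/n)\le K\le TB$, there is a successful protocol with at most $K$ rounds, $U\le CdT^2B/K$ and $D\le CdT$. There is also a successful protocol with at most $CTB$ rounds and no communication.
\end{itemize}
\end{theorem}

In terms of the speedup $S=TB/K$, the optimal costs are $U=\Theta(SdT)$ and $D=\Theta(dT)$.

\begin{corollary}[Limited bandwidth]\label{cor:bandwidth}
Under the assumptions of Theorem~\ref{thm:main}, suppose that in each round a worker may send at most $b_\up$ bits and receive at most $b_\down$ bits, where $b_\up,b_\down$ are integers in $[\log_2d,d]$. Put $\delta_\up=d/b_\up$ and $\delta_\down=d/b_\down$. The least number of rounds of a successful protocol is
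\[
\boxed{\Theta\bigg(T\,\min\Big\{B,\ \delta_\down+\frac Bn+\sqrt{\frac{\delta_\up B}{n}}\Big\}\bigg).}
\]
\end{corollary}

\begin{corollary}[P\L{} objectives]\label{cor:PL}
Restrict the instances to $\mu$-P\L{} functions, and let the goal be $f(\hat x)-f^\star\le\Delta/20$. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:bandwidth} hold, with other absolute constants, for
\[
T=\frac L\mu,\qquad B=\frac{\sigma^2}{\mu\Delta}.
\]
\end{corollary}

We close with some consequences and limitations.

\paragraph{How much compression is free.}
Let $n\to\infty$ with $n\le B$. By Corollary~\ref{cor:bandwidth}, linear speedup is possible if and only if both $\delta_\up$ and $\delta_\down$ are $\cO(B/n)$. The same saving is obtained by accumulating $B/n$ gradients locally and then sending $\cO(1)$ bits per coordinate. In the worst case, no combination of biased compression, error feedback and local steps improves on this by more than a constant. An explanation of larger gains must use structure beyond smoothness, the P\L{} inequality, identical data and light-tailed noise.

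\paragraph{The two directions cannot be traded.}
The proof of the uplink bound places no limit on what the server sends. The proof of the downlink bound places no limit on what the workers send. Both remain valid if the output may depend on all oracle answers of all workers.

\paragraph{One machine.}
For $n=1$, Theorem~\ref{thm:main} gives the sample bound $\Omega(L\Delta\sigma^2/\eps^4)$ of \cite{ACDFSW}. Their oracle makes rare large errors that depend on the query. Here the noise is additive, isotropic and Gaussian.

\paragraph{What is not proved.}
Our hard function is not convex. The lower bound therefore does not apply to the strongly convex class of \cite{BHRS}, although it applies to the P\L{} class for which their single-node proofs work. We do not treat exact function values, or oracles that evaluate one sample at several points, as variance reduction requires. Dimensions below \eqref{eq:dim} are also not covered. The constants have not been optimized.

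\appendix
\part*{Appendix}

\section{Basic Facts and Inequalities}

\subsection{The sphere}

Let $v$ be uniform on the unit sphere of a subspace of $\R^d$ of dimension $d'\ge3$. For $\norm e\le1$ and $s\ge0$, the spherical cap bound \cite{Ball} states that
\begin{equation}\label{eq:cap}
\Prob(\lin{e,v}\ge s)\le\exp(-d's^2/2).
\end{equation}
Let $p$ be a positive $C^1$ function on this sphere with $\E p(v)=1$. The log-Sobolev inequality \cite{BE} states that
\begin{equation}\label{eq:LSI}
\E[p(v)\log p(v)]\le\frac1{2(d'-2)}\,\E\big[p(v)\norm{\nabla_v\log p(v)}^2\big],
\end{equation}
where $\nabla_v$ is the gradient along the sphere.

\subsection{Conditioning a subgaussian vector}

Suppose that $\E\exp\lin{\theta,W}\le\exp(b\norm\theta^2/2)$ for all $\theta$. Then every event $A$ of probability $p>0$ satisfies
\begin{equation}\label{eq:subg}
\norm{\E[W\mid A]}^2\le2b\log(1/p).
\end{equation}
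Indeed, Jensen's inequality gives $\lin{\theta,\E[W\mid A]}\le\log(1/p)+b\norm\theta^2/2$. Take $\theta=\E[W\mid A]/b$.

\section{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\zeta=d/k$. The assumptions give $\zeta\le2n'$ and $\zeta\sigma^2/m\le n'\eps^2$. Condition on $x^t$ and write $g=\nabla f(x^t)$. The vector $y_i$ that worker $i$ passes to $Q$ satisfies
\begin{equation}\label{eq:yi}
\E\norm{y_i}^2\le\zeta\big(\norm g^2+\sigma^2/m\big)\le n'\big(2\norm g^2+\eps^2\big).
\end{equation}
The decoded messages are independent and have mean $g$. Two applications of Lemma~\ref{lem:Q} give
\begin{equation}\label{eq:h}
\E\norm{h^t}^2\le5\norm g^2+3\eps^2,\qquad \E\norm{Q(h^t)}^2\le10\norm g^2+7\eps^2.
\end{equation}
By smoothness and $\eta=1/(50L)$,
\begin{equation}\label{eq:descent}
\E f(x^{t+1})\le\E f(x^t)-0.9\,\eta\,\E\norm{\nabla f(x^t)}^2+0.07\,\eta\eps^2.
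\end{equation}
Summing over $t$ yields $\E\norm{\nabla f(\hat x)}^2\le(50T/N+0.07)\eps^2/0.9\le\eps^2/5$.

By this bound, \eqref{eq:yi} and \eqref{eq:h}, the squared norms of all inputs to $Q$ have total expectation at most $7Nn^2\eps^2$. An exponent above $J$ requires a squared norm above $4^J\eps^2\ge70Nn^2\eps^2$. This has probability at most $1/10$.
\end{proof}

\section{Proofs for Section~\ref{sec:hard}}

We prove Lemma~\ref{lem:F}. Write $F_t=\frac12\norm x^2-G_t-\lambda H_t$, where
\[
G_t(x)=\chi(\norm x/\rho)\,\Psi_t(x),\qquad \Psi_t(x)=\sum_{j\le t}R(z_j),\qquad H_t(x)=\sum_{j\le t}\chi(16q_{t,j})\,z_j .
\]

\subsection{Bounds on the two terms}

We have $0\le\Psi_t\le\sqrt t\norm x$, $\norm{\nabla\Psi_t}\le\sqrt t$ and $\norm{\nabla^2\Psi_t}\le2$. The radial cutoff vanishes for $\norm x\ge2\rho$. Its gradient has norm at most $2/\rho$, and its Hessian has norm $\cO(\rho^{-2})$. Therefore
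\begin{equation}\label{eq:G}
\norm{\nabla G_t}\le5\sqrt M,\qquad \norm{\nabla^2G_t}=\cO(1).
\end{equation}

The $j$-th summand of $H_t$ is supported in the closed set $\{q_{t,j}\le1/8\}$. On this set $|z_j|<1/2$, while $z_l>1/2$ for all $l<j$. Hence these sets are pairwise disjoint. They also lie in the ball $\norm x\le\sqrt M+1$, because $\norm{u_t}\le1$ there.

The Jacobian of $u_t$ has norm at most $1$, since $|1-r'|\le1$. Thus
\[
\norm{\nabla q_{t,j}}\le2\norm{u_t}+2\sqrt{q_{t,j}-\norm{u_t}^2}\le3\sqrt{q_{t,j}}.
\]
Together with $|z_j|\le\sqrt{q_{t,j}}$ and disjointness, this gives
\begin{equation}\label{eq:H}
|H_t|\le1,\qquad \norm{\nabla H_t}\le1+32\cdot3\cdot\tfrac18=13.
\end{equation}
By orthonormality,
\begin{equation}\label{eq:unorm}
\norm{u_t}^2=\norm x^2+\sum_{l\le t}\psi(z_l),\qquad \psi(s)=r(s)^2-2s\,r(s).
\end{equation}
The functions $\psi'$ and $\psi''$ are bounded, because $r'$ has compact support. So $\nabla^2q_{t,j}$ is the sum of $2I$ and a matrix that is diagonal in the frame, with bounded entries. It follows that $\norm{\nabla^2H_t}=\cO(1)$.

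Finally, \eqref{eq:G} and \eqref{eq:H} give
\begin{equation}\label{eq:far}
\norm{\nabla F(x)-x}\le6\sqrt M.
\end{equation}

\subsection{Points with a small gradient}

We claim that
\begin{equation}\label{eq:claim}
\norm{\nabla F(x)}<\lambda/2\quad\Longrightarrow\quad \norm x<\rho\ \text{ and }\ |z_j-1|\le15\lambda\ \text{ for all }j\le M.
\end{equation}
The bound $\norm x<\rho$ follows from \eqref{eq:far}. In this region $\nabla F=u_M-\lambda\nabla H_M$, so $\norm{u_M}\le14\lambda$ by \eqref{eq:H}. Since $\lin{u_M,v_l}=z_l-r(z_l)$, the first inequality in \eqref{eq:r} places every $z_l$ within $15\lambda$ of $0$ or of $1$.

Suppose that some coordinate is near $0$, and let $j$ be the first such index. For $l<j$ we have $r(z_l)=1$, so $\sum_{l<j}(z_l-1)^2\le\norm{u_M}^2$. Consequently,
\[
q_{M,j}(x)\le2(14\lambda)^2+(15\lambda)^2=0.0617<\tfrac1{16}.
\]
Thus $H_M=z_j$ in a neighborhood of $x$. The second inequality in \eqref{eq:r} now gives
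\[
\lin{\nabla F(x),v_j}=z_j-r(z_j)-\lambda\le-\lambda/2.
\]
This contradiction proves \eqref{eq:claim}.

\subsection{Proof of Lemma~\ref{lem:F}}

\textbf{(i)} The Hessian bounds above give smoothness. Also $F(0)=0$, and
\[
F(x)\ge\tfrac12\norm x^2-\sqrt M\norm x-\lambda\ge-M.
\]
In particular, $F$ is coercive and attains its minimum.

Near any point satisfying the conclusion of \eqref{eq:claim}, we have $H_M=0$ and $r(z_j)=1$ for all $j$. There $F(x)=F(c_M)+\frac12\norm{x-c_M}^2$. Hence $c_M$ is the only stationary point, and $F-F^\star=\frac12\norm{\nabla F}^2$ wherever $\norm{\nabla F}<\lambda/2$. At all other points, \eqref{eq:far} gives
\[
F(x)-F^\star\le\tfrac12\norm x^2+\lambda+M\le\norm{\nabla F(x)}^2+38M=\cO(M)\norm{\nabla F(x)}^2.
\]

\textbf{(ii)} An $M/4$-blind point violates the conclusion of \eqref{eq:claim}, so its gradient has norm at least $\lambda/2=1/200$. At such a point $G_M(x)\le\sqrt{M/4}\,\norm x$, and hence $F(x)\ge-M/8-\lambda$. On the other hand, $R(1)\ge3/4-\lambda/2$, so
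\[
F(c_M)=M\big(\tfrac12-R(1)\big)\le-0.245\,M.
\]
The difference is at least $0.12M-0.01\ge M/10$.

\textbf{(iii)} The hypotheses define an open set, so it suffices to show that $F=F_t$ on it. For $\norm x>2\rho$, both functions equal $\frac12\norm x^2$. Otherwise $r(z_j)=R(z_j)=0$ for all $j>t$. Then $G_M=G_t$ and $u_M=u_t$, so the first $t$ summands of $H_M$ are those of $H_t$.

It remains to see that the other summands vanish. For $j\ge t+2$ we have $q_{M,j}\ge(z_{t+1}-1)^2>1/8$. The vectors $u_t$ and $x$ have the same component orthogonal to $v_1,\dots,v_t$, so
\[
q_{M,t+1}\ge\norm{u_t}^2+\sum_{l\le t}(z_l-1)^2\ge\norm{x-c_t}^2>\tfrac4{25}>\tfrac18 .
\]

\textbf{(iv)} The function $G_t-G_{t-1}=\chi(\norm x/\rho)R(z_t)$ has gradient norm at most $5$. By \eqref{eq:H}, the $H$ terms contribute at most $26\lambda$.

\textbf{(v)} By \eqref{eq:unorm}, $F_t(x)$ depends on $v_t$ only through $z_t$. Its derivative in a tangent direction $e$ is therefore $\alpha(x)\lin{x,e}$, where
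\[
\alpha(x)=-\chi\Big(\frac{\norm x}\rho\Big)r(z_t)-\lambda\chi(16q_{t,t})
-16\lambda\sum_{j\le t}\chi'(16q_{t,j})\,z_j\big(\psi'(z_t)+2z_t\mathbf 1_{j=t}\big).
\]
Taking the gradient in $x$ gives the stated formula. Near any point, at most one index $j$ contributes to the sum. On the support of that term, $z_j$ and $\nabla q_{t,j}$ are bounded. The functions $\psi',\psi'',\chi',\chi''$ are bounded everywhere. Hence $\alpha$ and $\nabla\alpha$ are bounded by absolute constants. Every term vanishes for $\norm x>2\rho$. \qed

\section{Proofs for Section~\ref{sec:lower}}

By \eqref{eq:dimM}, the orthogonal complement of any $M$ vectors has dimension at least $d/2+2$.

\subsection{Proof of Lemma~\ref{lem:couple}}

Consider the ideal run. The event $\{\ell_{\tau-1}=\ell\}$ is determined by $v_1,\dots,v_\ell$ and the noise before round $\tau$. On this event, so are the queries of round $\tau$. Given these data, each $v_j$ with $j>\ell$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_\ell$.

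By \eqref{eq:cap}, a given query fails to be $\ell_{\tau-1}$-blind with probability at most $M\exp(-da^2/(16\rho^2))$. The same bound applies to the output, with level $\ell_K$. Since $\rho^2=49M$, condition \eqref{eq:dimM} makes the sum over these $nK+1$ points at most $1/20$.

Suppose that none of these failures occurs, and consider round $\tau$ with $\ell=\ell_{\tau-1}<M$. If no query lies in $\cB_\ell$, then Lemma~\ref{lem:F}(iii) shows that $\nabla F=\nabla F_\ell$ at every query. Otherwise the new level is $\ell+1$. No query lies in $\cB_{\ell+1}$, because points of that ball have $z_{\ell+1}\ge3/5$ and norm at most $2\rho$, and so are not $\ell$-blind. Lemma~\ref{lem:F}(iii) then gives $\nabla F=\nabla F_{\ell+1}$ at every query. If $\ell=M$, there is nothing to check. By induction on the rounds, the two runs coincide. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}

\paragraph{Step 1: an experiment with one unknown vector.}
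We may assume $\tau_t<\infty$. Condition on $v_1,\dots,v_{t-1}$, on $\tau_t$, and on all noise before round $\tau_t$. This fixes the state of every party and the queries of round $\tau_t$. The vector $v=v_t$ remains uniform on the unit sphere orthogonal to $v_1,\dots,v_{t-1}$, and the remaining noise is independent of it.

From this state, run $m$ rounds in which all queries are answered using $F_t$. If the protocol ends earlier, continue with queries at $0$ and no communication. Write the queries and answers as
\[
x_{ih},\qquad y_{ih}=\nabla F_t(x_{ih})+\nu\,\xi_{ih},\qquad i\le n,\quad h\le m,
\]
where $\nu^2=\Sigma/d$ and the $\xi_{ih}$ are independent $N(0,I)$ vectors. Let $x_{i,m+1}$ be the next query. We say that worker $i$ \emph{hits} if one of $x_{i2},\dots,x_{i,m+1}$ lies in $\cB_t$. If stage $t$ is $m$-short, the experiment agrees with the ideal run through the choice of queries in round $\tau_{t+1}$, and some worker hits in that round.

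If $x\in\cB_t$, then the cosine of the angle between $x-c_{t-1}$ and $v$ is at least $\sqrt{21}/5$. By \eqref{eq:cap},
\begin{equation}\label{eq:guess}
\Prob(x\in\cB_t)\le e^{-d/5}\qquad\text{whenever $x$ is independent of $v$.}
\end{equation}

We compare with the \emph{null oracle}, which uses $F_{t-1}$ and so does not depend on $v$. Put $\beta_{ih}=(\nabla F_t-\nabla F_{t-1})(x_{ih})/\nu$. The likelihood ratio of worker $i$'s answers is
\[
\Lambda_i=\exp\Big(\sum_{h\le m}\big[\lin{\beta_{ih},\xi_{ih}}+\tfrac12\norm{\beta_{ih}}^2\big]\Big).
\]
Given $v$, the vector $\beta_{ih}$ is determined by the noise of earlier rounds. Lemma~\ref{lem:F}(iv) and successive conditioning give
\begin{equation}\label{eq:Lambda}
\E\Lambda_i\le\exp(mC_0^2/\nu^2)\le e^{d/40}.
\end{equation}

\paragraph{Step 2: the downlink.}
A \emph{view} lists the strings that a worker receives in each of the $m$ rounds. Consider views of total length at most $d/200$. Each can be written with at most $d/100+m$ symbols from the alphabet $\{0,1,\text{end of string},\text{end of round}\}$. By \eqref{eq:dimM} we have $m+1\le d/100$, so there are at most $4^{d/50}$ such views.

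Fix a worker and a view. Run this worker in isolation, with its own noise, feeding it that view regardless of its replies. With the null oracle its queries are independent of $v$, so it hits with probability at most $me^{-d/5}$ by \eqref{eq:guess}. The bound \eqref{eq:Lambda} also holds for the isolated run. It says that the likelihood ratio has second moment at most $e^{d/40}$ under the null oracle. By Cauchy--Schwarz, the isolated worker hits under the true oracle with probability at most $\sqrt m\,e^{-7d/80}$.

In the event of (c), some worker hits after receiving at most $d/200$ bits. Pad its view with empty rounds. The isolated run with this view then hits too. The probability of this event is therefore at most
\[
n\,4^{d/50}\sqrt m\,e^{-7d/80}\le n\sqrt m\,e^{-d/20}\le\tfrac1{10}.
\]
This proves (c).

\paragraph{Step 3: the law of the uplink transcript.}
For (b), set $U_0=\gamma d\Sigma/m$. For (a), set $U_0=U$. Modify the experiment as follows. If a reply would bring the total length above $U_0$, replace it by a symbol $\bot$, stop all communication, and make all later queries at $0$. In the event of (a) or (b), a hit occurs before this happens. So it suffices to bound the probability of a hit in the modified experiment, for which \eqref{eq:Lambda} remains valid.

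Let $\Pi$ be the sequence of replies. There are $2^{2l-1}$ sequences of nonempty strings of total length $l\ge1$. Hence $\Pi$ takes at most $2\cdot4^{U_0}$ values, and for every $v$ its entropy satisfies
\begin{equation}\label{eq:entropy}
2\,\mathrm H(\Pi\mid v)\le3U_0+2.
\end{equation}

A value $\pi$ of $\Pi$ determines all actions of the server. For fixed $\pi$, the query $x_{ih}$ is thus a function of $y_{i1},\dots,y_{i,h-1}$. Write $y_i=(y_{i1},\dots,y_{im})$ and define
\[
\phi_i^v(y_i;\pi)=\prod_{h\le m}\varphi_\nu\big(y_{ih}-\nabla F_t(x_{ih})\big),
\]
where $\varphi_\nu$ is the density of $N(0,\nu^2I)$. This is a probability density in $y_i$: it describes the isolated worker that is fed the server's actions under $\pi$. Define $\phi_i^0$ in the same way with $F_{t-1}$, so that $\Lambda_i=\phi_i^v/\phi_i^0$.

Let $A_i(\pi)$ be the set of $y_i$ for which worker $i$'s replies, including a possible $\bot$, agree with $\pi$. This set does not depend on $v$. By induction on the exchanges, $\Pi=\pi$ if and only if $y_i\in A_i(\pi)$ for all $i$. Given $v$, the joint density of $(\Pi,y_1,\dots,y_n)$ is therefore
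\begin{equation}\label{eq:product}
\prod_{i\le n}\mathbf 1_{A_i(\pi)}(y_i)\,\phi_i^v(y_i;\pi).
\end{equation}
In particular, the $y_i$ are independent given $(v,\Pi)$, and
\[
p^v(\pi):=\Prob(\Pi=\pi\mid v)=\prod_{i\le n}p_i^v(\pi),\qquad p_i^v(\pi)=\int_{A_i(\pi)}\phi_i^v(y_i;\pi)\,dy_i .
\]
Define $p_i^0$ using $\phi_i^0$, and put $\bar p(\pi)=\E_v\,p^v(\pi)$. All the densities $\phi_i^v,\phi_i^0$ are positive. So if $\bar p(\pi)>0$, then all $p_i^v(\pi)$ and $p_i^0(\pi)$ are positive.

\paragraph{Step 4: the transcript says little about $v$.}
Fix $v$, and write $\alpha_{ih}=\alpha(x_{ih})$. By Lemma~\ref{lem:F}(v), the gradient in $v$ of the logarithm of \eqref{eq:product} is the tangential projection of
\[
\frac1\nu\Big(\sum_{i\le n}W_i+Z\Big),\qquad
W_i=\sum_{h\le m}\alpha_{ih}\xi_{ih},\qquad
Z=\sum_{i,h}\lin{\nabla\alpha(x_{ih}),\xi_{ih}}\,x_{ih}.
\]
The gradient $\nabla_v\log p^v(\Pi)$ is the conditional expectation of this projection given $\Pi$. Differentiation under the integral is allowed, because the mean shifts and their derivatives in $v$ are uniformly bounded by Lemma~\ref{lem:F}(iv) and (v).

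Each query is determined by the noise of earlier rounds. Hence summands with different indices $(i,h)$ are orthogonal in expectation, which gives
\begin{equation}\label{eq:moments}
\E\norm Z^2\le4\rho^2C_0^2\,nm,\qquad \E\norm{W_i}^2\le C_0^2md,\qquad \E\lin{W_i,W_j}=0\quad(i\ne j).
\end{equation}
Let $\bar W_i=\E[W_i\mid\Pi]$. The vector $W_i$ is a function of $(\Pi,y_i)$. By conditional independence, $\E\lin{\bar W_i,\bar W_j}=\E\lin{W_i,W_j}=0$ for $i\ne j$.

Now fix $\pi$. Under the density $\phi_i^v(\cdot\,;\pi)$, the vectors $\xi_{ih}$ are independent standard Gaussians, and $\alpha_{ih}$ is determined by the earlier ones. So $W_i$ satisfies the hypothesis of \eqref{eq:subg} with $b=C_0^2m$. By \eqref{eq:product}, the law of $y_i$ given $\Pi=\pi$ is this law conditioned on $A_i(\pi)$. Thus
\[
\norm{\bar W_i}^2\le2C_0^2m\log\frac1{p_i^v(\Pi)}.
\]
The logarithms sum to $\log(1/p^v(\Pi))$, whose expectation is the entropy in \eqref{eq:entropy}. Combining this with \eqref{eq:moments} and Jensen's inequality, we obtain
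\[
\E\Big\|\sum_i\bar W_i\Big\|^2=\sum_i\E\norm{\bar W_i}^2\le C_0^2m\min\{3U_0+2,\ nd\}.
\]
Since $4\rho^2=196M$ and $d\ge198\,nM$, it follows that
\[
\E\norm{\nabla_v\log p^v(\Pi)}^2\le\frac{2C_0^2md}{\Sigma}\big(\min\{3U_0,nd\}+d\big)\le8C_0^2\gamma\,d^2.
\]
The last step uses $m\le\gamma\Sigma$, together with $nm\le\gamma\Sigma$ in case (a) and $mU_0=\gamma d\Sigma$ in case (b).

Let $v$ be random again, and put $\Gamma=p^v(\Pi)/\bar p(\Pi)$. Apply \eqref{eq:LSI} to $v\mapsto p^v(\pi)/\bar p(\pi)$ and average over $\pi\sim\bar p$. As $2(d'-2)\ge d$, the mutual information between $v$ and $\Pi$ satisfies
\begin{equation}\label{eq:MI}
\E\log\Gamma\le8C_0^2\gamma\,d=8\cdot10^{-4}\,d.
\end{equation}

\paragraph{Step 5: no worker hits.}
A worker knows its own answers in addition to what the server tells it, and we need a bound for all workers at once. Put $\Gamma_i=p_i^0(\Pi)/p_i^v(\Pi)$. The expression $p_i^0(\pi)\prod_{j\ne i}p_j^v(\pi)$ is the law of the transcript when worker $i$ alone uses the null oracle. Summing over $\pi$ shows that $\E\Gamma_i\le1$.

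Let $\mathcal G$ be the event that $\Gamma$, all $\Gamma_i$ and all $\Lambda_i$ are at most $e^{d/20}$. The negative part of $\log\Gamma$ has expectation at most $\E[1/\Gamma]\le1$. By Markov's inequality, \eqref{eq:Lambda} and \eqref{eq:MI},
\begin{equation}\label{eq:good}
\Prob(\mathcal G^c)\le\frac{20}{d}\big(8\cdot10^{-4}d+1\big)+ne^{-d/20}+ne^{-d/40}.
\end{equation}

For each $i$, define a reference law of $(v,\Pi,y_i)$. Under it, $v$ is uniform and independent of $(\Pi,y_i)$, and this pair has density
\[
\bar p(\pi)\,\frac{\mathbf 1_{A_i(\pi)}(y_i)\,\phi_i^0(y_i;\pi)}{p_i^0(\pi)}.
\]
The queries of worker $i$ are functions of $(\Pi,y_i)$. By \eqref{eq:guess}, it hits with probability at most $me^{-d/5}$ under the reference law. By \eqref{eq:product}, the density of the true law with respect to the reference law is
\[
\frac{p^v(\pi)}{\bar p(\pi)}\cdot\frac{p_i^0(\pi)}{p_i^v(\pi)}\cdot\frac{\phi_i^v(y_i;\pi)}{\phi_i^0(y_i;\pi)}=\Gamma\,\Gamma_i\,\Lambda_i .
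\]
On $\mathcal G$ this is at most $e^{3d/20}$. Hence $\Prob(\mathcal G\text{ and worker $i$ hits})\le me^{-d/20}$. Summing over $i$ and adding \eqref{eq:good}, the probability of any hit is at most
\[
0.016+\frac{20}d+n(m+2)e^{-d/40}\le\frac1{10},
\]
by \eqref{eq:dimM}. This proves (a) and (b). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{(i)} For a positive multiple $M$ of $4$, define
\begin{equation}\label{eq:scale}
f(x)=\frac\Delta M\,F\Big(\frac x\theta\Big),\qquad \theta^2=\frac{C_0\Delta}{ML},\qquad G^2=\frac{L\Delta}{C_0M}.
\end{equation}
By Lemma~\ref{lem:F}(i), $f$ has $L$-Lipschitz gradient and $f(0)-f^\star\le\Delta$. Also $\nabla f(x)=G\,\nabla F(x/\theta)$. The Gaussian oracle of variance $\sigma^2$ for $f$ is therefore equivalent to the Gaussian oracle for $F$ of variance
\[
\Sigma=\frac{\sigma^2}{G^2}=\frac{C_0M\sigma^2}{L\Delta}.
\]
Choose $M$ as the largest multiple of $4$ not exceeding $T/(400^2C_0)$. For large $C$ we have $M=\Theta(T)$, $\Sigma=\Theta(B)$, $\Sigma\ge1$ and $G\ge400\eps$. For large $C$ and small $c$, the assumptions \eqref{eq:dim} and $K\le cTB$ imply \eqref{eq:dimM} and $K\le\gamma'M\Sigma$.

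Suppose that one of the inequalities \eqref{eq:four} holds. By Proposition~\ref{prop:normalized} and Lemma~\ref{lem:F}(ii), there is then an instance on which $\norm{\nabla f(\hat x)}\ge G/200\ge2\eps$ with probability at least $3/4$. So a successful protocol violates all four inequalities. For small $c$, this gives the stated bounds.

\textbf{(ii)} Run Algorithm~1 with $k=d$, $m=\lfloor K/N\rfloor$ and $n'=\lceil B/m\rceil$. For large $C$ we have $\max\{1,B/n\}\le m\le B$ and $m\ge K/(2N)$. Hence $n'\le n$ and $n'\le4NB/K$, and Theorem~\ref{thm:upper} applies. The protocol has $Nm\le K$ rounds. Since $\log J=\cO(\log d)$ by \eqref{eq:dim}, its costs are
\[
U=\cO(Nn'd)=\cO(dT^2B/K),\qquad D=\cO(Nd)=\cO(dT).
\]
Finally, one worker can simulate Algorithm~1 alone, with $n'=1$, $k=d$ and $m=\lceil B\rceil$. This takes $\cO(TB)$ rounds. \qed

\subsection{Proof of Corollary~\ref{cor:bandwidth}}

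Put $m_\star=\delta_\down+B/n+\sqrt{\delta_\up B/n}$. A protocol that respects the bandwidths has $U\le nKb_\up$ and $D\le Kb_\down$. By Theorem~\ref{thm:main}(i), if it is successful then either $K>cTB$ or
\[
K\ge cTB/n,\qquad K^2\ge cT^2\delta_\up B/n,\qquad K\ge cT\delta_\down.
\]
Thus $K=\Omega(T\min\{B,m_\star\})$.

If $m_\star>B$, one worker attains this bound. Otherwise run Algorithm~1 with $n'=n$, $m=\lceil m_\star\rceil\le2B$ and $k=\min\{d,mb_\up\}$. Then
\[
nmk=\min\{nmd,\ nm^2b_\up\}\ge dB,
\]
so Theorem~\ref{thm:upper} applies. Split each message over consecutive rounds, using one-bit requests and acknowledgments. Since $b_\up,b_\down\ge\log_2d$, the upload takes $\cO(m)$ rounds and the broadcast takes $\cO(\delta_\down)=\cO(m)$ rounds. Each of the $N$ steps therefore takes $\cO(m_\star)$ rounds. \qed

\subsection{Proof of Corollary~\ref{cor:PL}}

For the lower bounds, use \eqref{eq:scale} with $M$ the largest multiple of $4$ not exceeding $L/(2C_0^2\mu)$. By Lemma~\ref{lem:F}(i),
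\[
f-f^\star\le\frac{C_0^2M}{L}\norm{\nabla f}^2\le\frac1{2\mu}\norm{\nabla f}^2,
\]
so $f$ is $\mu$-P\L. Here $M=\Theta(L/\mu)$ and $\Sigma=\Theta(\sigma^2/(\mu\Delta))$. By Lemma~\ref{lem:F}(ii), $f(\hat x)-f^\star\ge\Delta/10$ whenever $\hat x/\theta$ is $M/4$-blind. Proposition~\ref{prop:normalized} now applies as before.

For the upper bounds, run Algorithm~1 with $\eps^2=\mu\Delta/20$ and output $x^N$. The quantities \eqref{eq:TB} become $20L/\mu$ and $20\sigma^2/(\mu\Delta)$. Inequality \eqref{eq:descent} and the P\L{} inequality give
\[
\E f(x^N)-f^\star\le(1-1.8\,\eta\mu)^N\Delta+\frac{0.07}{1.8}\cdot\frac\Delta{20}\le\frac15\cdot\frac\Delta{20}.
\]
By Markov's inequality and the bound on exponents in Theorem~\ref{thm:upper}, the success probability is at least $0.7$. The choices of $n'$, $m$ and $k$, and the counts of rounds and bits, are as in the two preceding proofs. \qed

\begin{thebibliography}{99}\small
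\bibitem{ACMT} J.~Acharya, C.~Canonne, P.~Mayekar, H.~Tyagi. Information-constrained optimization: can adaptive processing of gradients help? \emph{NeurIPS}, 2021.
\bibitem{QSGD} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, M.~Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
\bibitem{AK} D.~Alistarh, J.~H.~Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
\bibitem{ALPC} E.~Aras, K.-Y.~Lee, A.~Pananjady, T.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors. \emph{ISIT}, 2019.
\bibitem{ACDFSW} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199, 2023.
\bibitem{BE} D.~Bakry, M.~\'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.
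\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997, Lemma 2.2. See also T.~Tkocz, An upper bound for spherical caps, \emph{Amer. Math. Monthly} 119, 2012.
\bibitem{BHO} L.~P.~Barnes, Y.~Han, A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR} 21, 2020.
\bibitem{Tight} D.~Berg Thomsen, A.~Taylor, A.~Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.
\bibitem{BHRS} A.~Beznosikov, S.~Horv\'ath, P.~Richt\'arik, M.~Safaryan. On biased compression for distributed learning. \emph{JMLR} 24, 2023. arXiv:2002.12410.
\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen, D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{CDHS} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
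\bibitem{ADEF} Y.~Gao, A.~Rodomanov, J.~Rack, S.~Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427.
\bibitem{GL} S.~Ghadimi, G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{He} Y.~He, X.~Huang, Y.~Chen, W.~Yin, K.~Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.
\bibitem{Huang} X.~Huang, Y.~Chen, W.~Yin, K.~Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.
\bibitem{Kim} M.~Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.
\bibitem{EF21} P.~Richt\'arik, I.~Sokolov, I.~Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. \emph{NeurIPS}, 2021.
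\bibitem{Seide} F.~Seide, H.~Fu, J.~Droppo, G.~Li, D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. \emph{Interspeech}, 2014.
\bibitem{SCJ} S.~Stich, J.-B.~Cordonnier, M.~Jaggi. Sparsified SGD with memory. \emph{NeurIPS}, 2018.
\bibitem{TL} J.~Tsitsiklis, Z.-Q.~Luo. Communication complexity of convex optimization. \emph{J. Complexity} 3, 1987.
\bibitem{Tyurin25} A.~Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv preprint, 2025.
\bibitem{Tyurin26} A.~Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
\bibitem{Shadow} A.~Tyurin, M.~Pozzi, I.~Ilin, P.~Richt\'arik. Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity. \emph{NeurIPS}, 2024.
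\bibitem{WBSS} B.~Woodworth, B.~Bullins, O.~Shamir, N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
\end{thebibliography}

\end{document}
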